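\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\def \bR {\mathbb{R}}
\def \bQ {\mathbb{Q}}
\def \one {\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\td}{td}

\begin{document}

\title{Finiteness of Stationary Points for Semialgebraic Losses with the Piece-wise Exponential Penalty, and an Application in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that adding the piece-wise exponential penalty $\lambda\sum_i(1-e^{-|x_i|/\sigma})$ to any locally Lipschitz semialgebraic loss, on any closed semialgebraic set, leaves only finitely many stationary points. This holds for all $\lambda,\sigma>0$, with no genericity assumption. It fails for each of the eight penalties with which Liu, Zhou and Lin [arXiv:2306.13425] compared this one. The proof combines Ax's transcendence theorem with a symplectic dimension count, and it also covers the $\ell_p$ penalty with transcendental $p$. As a by-product, for a fixed number of bodies in a fixed dimension and all but finitely many $\alpha>0$, the potential $r^{-\alpha}$ has finitely many central configurations, up to similarity, for every choice of positive masses. The Newtonian exponent is not decided. Finally, we consider least squares with an arbitrary matrix $A$, observation $b$ and shape parameter $\sigma$. For all but finitely many $\lambda$, every stationary point is nondegenerate, and the iterative shrinkage and thresholding algorithm converges linearly from every initial point with every step size below $2/(\|A\|^2+\lambda/\sigma^2)$. If $A$, $b$ and $\sigma$ are algebraic, then for all but finitely many $\lambda$ the global minimizer is unique up to the signs and order of its entries.
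\end{abstract}

\section{Introduction}

A proximal algorithm for a nonconvex problem is designed to approach the set of stationary points, so its behavior depends on the structure of that set. For the functions met in signal processing and learning, the objective usually takes finitely many \emph{values} on this set \cite{BDLS}. The set itself may still contain curves and surfaces. Convergence of the iterates then needs a separate argument, such as the Kurdyka--\L ojasiewicz (KL) inequality for descent methods \cite{ABS}.

The standard way to obtain finitely many stationary \emph{points} is to perturb the problem. A semialgebraic function has finitely many of them after almost every linear perturbation \cite{DL,DIL}. Similarly, $\ell_0$-regularized least squares has a unique global minimizer for generic data \cite{Nikolova}. These theorems give no information about a specified instance, and the instances of sparse optimization are seldom generic: the matrices are structured, and the observations come from sparse signals.

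The subject of this paper is the piece-wise exponential (PiE) penalty
\[
P_\sigma(x)=\sum_{i=1}^n f_\sigma(x_i),\qquad f_\sigma(s)=1-e^{-|s|/\sigma},
\]
with $\sigma>0$. This surrogate of the $\ell_0$-norm goes back to Mangasarian \cite{Mangasarian}. It has been used for support vector machines \cite{Bradley}, image reconstruction \cite{Trzasko} and compressed sensing \cite{Malek}. Liu, Zhou and Lin \cite{LZL} determined its proximal operator, completing a formula of \cite{Malek}. Their analysis rests on the fact that the scalar stationarity equation has at most two roots, given by the two real branches of the Lambert W function. They also compared nine penalties within the iterative shrinkage and thresholding algorithm (ISTA), and PiE performed best at large step sizes.

Their work raises two questions. What replaces the two Lambert branches in several variables? And how does ISTA behave when there are fewer measurements than unknowns? The guarantee of \cite{Bayram} quoted in \cite{LZL} requires an injective matrix. The KL theory assumes bounded iterates, which is not evident for a bounded penalty. The linear rates of \cite{LiPong} for the SCAD and MCP penalties use their piecewise quadratic form.

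Our main result, Theorem \ref{Main}, shows that PiE makes the perturbation unnecessary. For \emph{every} locally Lipschitz semialgebraic loss, \emph{every} closed semialgebraic constraint set and \emph{all} positive parameters, there are finitely many stationary points. This covers least squares, support vector machines, matrix factorization, and ReLU networks with square or hinge loss. Among the nine penalties of \cite{LZL}, only PiE has this property (Example \ref{Counter}). The $\ell_p$ penalty has it when $p$ is transcendental (Theorem \ref{Bridge}). The same argument answers the analogue of Smale's sixth problem \cite{Smale} for all but finitely many exponents of the potential, for each number of bodies and each dimension (Corollary \ref{Bodies}). For least squares we prove more, after discarding finitely many regularization parameters: nondegeneracy (Theorem \ref{Morse}), linear convergence of ISTA over the step size range of \cite{LZL} (Theorem \ref{ISTA}), and, for algebraic data, uniqueness of the minimizer up to signs and order (Theorem \ref{Unique}).

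The main tool is Ax's theorem \cite{Ax}. For a smooth loss without constraints, finiteness follows from it by a direct count of transcendence degrees. Such counts are routine in exponential algebra, and we recall one being used for the modes of Gaussian mixtures, so we claim no novelty for that case. The count breaks down when kinks or constraints introduce unknown multipliers. To eliminate them we use the classical fact that conormal sets are isotropic \cite{KS}. Our contribution is to combine this fact with the positivity of the weights, which keeps the symplectic form nondegenerate on every subspace that Ax's theorem allows. For powers we also differentiate with respect to the exponent, an idea used in \cite{BKW}.

Section \ref{SecFinite} proves the finiteness theorems. Section \ref{SecCS} treats compressed sensing, and Section \ref{SecEnd} concludes.

\section{Stationary points of PiE problems}\label{SecFinite}

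A set is \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities with real coefficients. A function is semialgebraic if its graph is. We study the problem
\begin{equation}\label{Problem}
\min_{x\in C}\ F(x):=\ell(x)+\sum_{j=1}^k\lambda_j\,\phi(g_j(x)).
\end{equation}
Here $C\subseteq\bR^n$ is closed and semialgebraic, the functions $\ell:\bR^n\to\bR$ and $g_j:\bR^n\to[0,\infty)$ are locally Lipschitz and semialgebraic, and $\lambda_j>0$. We write $g=(g_1,\dots,g_k)$. The \emph{separable case} is $k=n$ and $g_j(x)=|x_j|$. The $g_j$ may also be group norms, absolute differences of pixels, or singular values.

Let $\partial$ and $N_C$ denote the Clarke subdifferential and normal cone. A point $x\in C$ is \emph{stationary} if
\begin{equation}\label{Stationary}
0\in\partial\ell(x)+N_C(x)+\sum_{j=1}^k\lambda_j\phi'(g_j(x))\,\partial g_j(x),
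\end{equation}
where $\phi'$ is the right derivative. For $\phi=f_\sigma$, the sum and chain rules show that \eqref{Stationary} holds whenever $0\in\partial F(x)+N_C(x)$, and hence at every local minimizer.

For the other common penalties, even the set of global minimizers can be infinite.

\begin{example}\label{Counter}
Let $\phi$ be one of the penalties soft, hard, half, SCAD, MCP, Log, TL1 and CaP listed in \cite{LZL}, or let $\phi(s)=s^p$ with rational $p\in(0,1)$. Take the separable case with $n=2$, $\ell=0$, $\lambda_1=\lambda_2=1$ and
\[
C=\{x\in[\tfrac12,2]^2:\ \phi(x_1)+\phi(x_2)\ge2\phi(1)\}.
\]
This set is compact and convex. It is semialgebraic: for Log, $\phi(s)=\log(1+s/a)$, the inequality reads $(a+x_1)(a+x_2)\ge(a+1)^2$, and in the other cases $\phi$ is semialgebraic. Every point of $C$ at which equality holds is a global minimizer. There are infinitely many, since $\phi$ is either constant on $[1,2]$ or continuous and strictly increasing near $1$.
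\end{example}

We recall three known results. A \emph{Nash} manifold or map is one that is both real analytic and semialgebraic. Exponentials and logarithms of vectors are taken entrywise.

\begin{lemma}\label{Semi}
(\cite{BCR} and \cite[Corollary 9]{BDLS})
\begin{itemize}
\item[(i)] Given finitely many semialgebraic sets and functions on $\bR^n$, there is a finite partition of $\bR^n$ into Nash manifolds such that each set is a union of pieces and each function is Nash on each piece.
\item[(ii)] If a Nash map has rank at most $d$ everywhere, its image has dimension at most $d$.
\item[(iii)] Let $\psi:\bR^n\to\bR\cup\{+\infty\}$ be lower semicontinuous and semialgebraic. Its domain has a finite partition into semialgebraic $C^1$ manifolds $M$ such that $\psi|_M$ is $C^1$ and $\langle v,h\rangle=d(\psi|_M)(x)h$ for all $x\in M$, $v\in\partial\psi(x)$ and $h\in T_xM$.
\end{itemize}
\end{lemma}

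A set is \emph{definable} if it can be described by a first-order formula in real variables and constants using $+$, $\times$, $<$ and $\exp$.

\begin{lemma}\label{Omin}
(\cite{Wilkie,DM,Dries})
\begin{itemize}
\item[(i)] A definable subset of $\bR$ is finite or contains an open interval. The finite members of a definable family of sets have bounded cardinality.
\item[(ii)] If a definable subset of $\bR\times\bR^n$ has infinite projection onto the first factor, then it contains the graph of an analytic map defined on an open interval.
\end{itemize}
\end{lemma}

Statement (ii) is a consequence of analytic cell decomposition. By an \emph{arc} we mean an analytic map $z$ from an open interval to some $\bR^k$. Its \emph{rational hull} is the smallest subspace of $\bR^k$ that is defined by linear equations over $\bQ$ and contains every derivative $z'(t)$. The dimension of this subspace is the largest number of coordinates of $z$ that are linearly independent over $\bQ$ modulo constants.

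We write $\td(z)$ for the transcendence degree over $\bR$ of the field generated by the coordinates of $z$. If $z$ lies in a semialgebraic set of dimension $d$, then $\td(z)\le d$. Indeed, the projection of that set onto any $d+1$ coordinates lies in the zero set of a nonzero polynomial.

\begin{lemma}\label{AxLemma}
(Ax \cite[Theorem 3]{Ax}) A nonconstant arc $z$ with rational hull $V$ satisfies $\td(z,e^z)\ge\dim V+1$.
\end{lemma}

\subsection{The finiteness theorem}

Lemma \ref{AxLemma} bounds a dimension from below. The next lemma gives the upper bound that will contradict it. For $w\in(0,\infty)^k$, put $\langle a,h\rangle_w=\sum_jw_ja_jh_j$, and define a skew form on $\bR^k\times\bR^k$ by
\[
\omega_w\big((a,h),(\tilde a,\tilde h)\big)=\langle h,\tilde a\rangle_w-\langle a,\tilde h\rangle_w .
\]
In Lemmas \ref{Dimension}, \ref{SmoothPiE} and \ref{SmoothPower}, $M$ is a Nash manifold, $\ell,g_1,\dots,g_k$ are Nash functions on $M$, and $g_j>0$ and $\lambda_j>0$ for all $j$.

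\begin{lemma}\label{Dimension}
Let $u=-g/\sigma$ or $u=\log g$, and let $c\ne0$. Let $V$ be a subspace of $\bR^k\times\bR^k$ on which every $\omega_w$ has rank at least $2r$. Let $\Sigma\subseteq M\times(0,\infty)^k$ be a semialgebraic set whose points $(x,y)$ satisfy
\begin{gather}
d\ell(x)=c\sum_j\lambda_jy_j\,du_j(x)\quad\mbox{on }T_xM,\label{OneForm}\\
(u(x),\log y)\in z^0+V\label{Coset}
\end{gather}
for a fixed $z^0$. Then $\{(g(x),y):(x,y)\in\Sigma\}$ has dimension at most $\dim V-r$.
\end{lemma}
\begin{proof}
Partition $\Sigma$ into finitely many Nash manifolds, and let $Z$ be one of them. The $x$-component of a tangent vector to $Z$ is tangent to $M$. By \eqref{OneForm}, the one-form $d\ell-c\sum_j\lambda_jy_j\,du_j$ therefore restricts to zero on $Z$. So does its exterior derivative, which gives
\[
\sum_j\lambda_jy_j\;d\log y_j\wedge du_j=0\quad\mbox{on }Z.
\]
Fix a point of $Z$, put $w_j=\lambda_jy_j>0$, and let $E$ be the image of the differential of $(u,\log y)|_Z$ at that point. Then $\omega_w$ vanishes on $E\times E$, and $E\subseteq V$ by \eqref{Coset}. In a basis of $V$ extending a basis of $E$, the matrix of $\omega_w$ has a zero diagonal block of size $\dim E$. Its rank is thus at most $2(\dim V-\dim E)$, and so $\dim E\le\dim V-r$.

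The maps $(u,\log y)$ and $(g,y)$ differ by a diffeomorphism of the target, so they have the same rank on $Z$. The second is Nash, and Lemma \ref{Semi} (ii) completes the proof.
\end{proof}

Note that a condition $\log y\in z^0+V$ is semialgebraic in $y$ whenever $V$ is defined over $\bQ$. It amounts to the equations $\prod_jy_j^{q_j}=e^{\langle q,z^0\rangle}$, where $q$ runs through a basis of $V^\perp$ consisting of integer vectors.

\begin{lemma}\label{SmoothPiE}
The map $g$ takes finitely many values on the critical points of $\ell+\sum_j\lambda_jf_\sigma(g_j)$ on $M$.
\end{lemma}
\begin{proof}
Put $u=-g/\sigma$. A point $x$ is critical exactly when \eqref{OneForm} holds with $c=1$ and $y=e^{u(x)}$. Suppose that some $g_j$ takes infinitely many values on the critical set. Lemma \ref{Omin} (ii), applied to the pairs $(g_j(x),x)$ with $x$ critical, gives an arc $x(t)$ of critical points along which $z(t):=u(x(t))$ is nonconstant.

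Let $T$ be the rational hull of $z$, let $r=\dim T$, and fix $t_0$. Let $\Sigma$ consist of all $(x,y)\in M\times(0,\infty)^k$ that satisfy \eqref{OneForm} and
\[
u(x)\in z(t_0)+T,\qquad \log y\in z(t_0)+T.
\]
This set is semialgebraic and contains the arc $(x(t),e^{z(t)})$. Since $\langle\cdot,\cdot\rangle_w$ is positive definite on $T$, the form $\omega_w$ has rank $2r$ on $V=T\times T$. By Lemma \ref{Dimension}, the arc $(-\sigma z,e^z)$ lies in a semialgebraic set of dimension at most $r$. Hence $\td(z,e^z)\le r$, contrary to Lemma \ref{AxLemma}.
\end{proof}

\begin{theorem}\label{Main}
Let $\phi=f_\sigma$ in \eqref{Problem}, with any $\sigma>0$. Then $g$ takes finitely many values on the stationary points. In particular, in the separable case there are finitely many stationary points.

If $(C,\ell,g)$ ranges over a semialgebraic family, the number of values has a bound that depends only on the family, and not on $\sigma$ or the weights $\lambda_j$.
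\end{theorem}
\begin{proof}
Apply Lemma \ref{Semi} (iii) to $\ell$, to each $g_j$, and to the indicator function of $C$, whose subdifferential is $N_C$. The identity in that statement remains valid on submanifolds of the pieces. By Lemma \ref{Semi} (i), we can therefore partition $C$ into finitely many Nash manifolds $M$ on which all these identities hold, all these functions are Nash, and each $g_j$ is either positive or identically zero.

Let $x\in M$ be stationary. Pairing \eqref{Stationary} with vectors of $T_xM$ shows that $x$ is a critical point of $F|_M$. Lemma \ref{SmoothPiE}, applied to those $g_j$ that are positive on $M$, gives finitely many values of $g$ for each $M$. In the separable case, $g(x)$ determines $x$ up to signs.

Clarke subdifferentials and normal cones are described by first-order formulas. The sets of values thus form a definable family, indexed by the data, $\sigma$ and the weights. Lemma \ref{Omin} (i) gives the uniform bound.
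\end{proof}

For instance, when PiE is applied to the singular values of a matrix, the stationary points have finitely many spectra. In the separable case, subsequential convergence results become convergence results, with no need for descent.

\begin{corollary}\label{Converge}
Consider the separable case with $\phi=f_\sigma$.
\begin{itemize}
\item[(i)] A bounded sequence converges if $x^{l+1}-x^l\to0$ and all its cluster points are stationary.
\item[(ii)] Let $C=\bR^n$ and $x^{l+1}\in x^l-\mu_l(\partial F(x^l)+\zeta^l)$, where $\mu_l\ge0$, $\sum\mu_l=\infty$ and $\sum\mu_l^2<\infty$. Suppose that, given the past, $\zeta^l$ has mean zero and second moment bounded by a locally bounded function of $x^l$. If the iterates are almost surely bounded, they converge almost surely to a stationary point.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Surround the finitely many cluster points by disjoint closed balls. Eventually the sequence stays in their union and its steps are shorter than the gaps between them. So it has only one cluster point.

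(ii) The function $F$ is locally Lipschitz and definable. By \cite[Lemma 3.3, Theorem 4.2 and Section 5]{DDKL}, almost surely $x^{l+1}-x^l\to0$ and every cluster point $x$ satisfies $0\in\partial F(x)$. Now apply (i).
\end{proof}

\subsection{Further discussion: power functions}

Example \ref{Counter} rules out $\phi(s)=s^p$ for rational $p\in(0,1)$. Transcendental exponents behave like PiE.

\begin{lemma}\label{SmoothPower}
Let $p\in\bR$ be transcendental. Then $g$ takes finitely many values on the critical points of $\ell+\sum_j\lambda_jg_j^p$ on $M$.
\end{lemma}
\begin{proof}
Put $u=\log g$. A point $x$ is critical exactly when \eqref{OneForm} holds with $c=-p$ and $y=e^{pu(x)}$. If the claim fails, we obtain as before an arc $x(t)$ of critical points along which
\[
z(t):=\big(u(x(t)),\,p\,u(x(t))\big)
\]
is nonconstant. Write the rational hull of $z$ as
\[
V=\{(a,h):R_1a+R_2h=0\}
\]
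with rational matrices $R_1,R_2$. Let $T=\ker(R_1+pR_2)$ and $r=\dim T$. The arc $z$ lies in a translate of $\{(a,pa):a\in T\}$, so $\td(z)\le r$. Lemma \ref{AxLemma} then gives
\begin{equation}\label{PowerLower}
\td(e^z)\ge\dim V-r+1.
\end{equation}

We claim that every $\omega_w$ has rank at least $2r$ on $V$. Choose a basis $a^1,\dots,a^r$ of $T$ with entries in $\bQ(p)$. Because $p$ is transcendental, $\bQ(p)$ is a field of rational functions, and we may differentiate with respect to $p$. Denoting this by a dot, we get $(R_1+pR_2)\dot a^i+R_2a^i=0$. Hence $V$ contains
\[
v^i=(a^i,pa^i),\qquad \dot v^i=(\dot a^i,p\dot a^i+a^i).
\]
These vectors satisfy
\[
\omega_w(v^i,v^j)=0,\qquad\omega_w(\dot v^i,v^j)=\langle a^i,a^j\rangle_w .
\]
The matrix of $\omega_w$ on them is $\left(\begin{smallmatrix}0&-\Gamma\\ \Gamma&*\end{smallmatrix}\right)$, where $\Gamma$ is a positive definite Gram matrix of order $r$. It is invertible, which proves the claim.

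Let $\Sigma$ consist of all $(x,y)\in M\times(0,\infty)^k$ that satisfy \eqref{OneForm} and \eqref{Coset} with $z^0=z(t_0)$ for a fixed $t_0$. It is semialgebraic, because $du_j=dg_j/g_j$ and $V$ is defined over $\bQ$. Its image under $(g,y)$ contains the arc $e^z$. Lemma \ref{Dimension} gives $\td(e^z)\le\dim V-r$, contrary to \eqref{PowerLower}.
\end{proof}

For $\phi(s)=s^p$ with $0<p<1$, we allow any nonnegative number in place of $\phi'(0)$ in each term of \eqref{Stationary}.

\begin{theorem}\label{Bridge}
Let $\phi(s)=s^p$ with $0<p<1$, and let $(C,\ell,g)$ range over a semialgebraic family. There is a finite set $\mathcal E$ of algebraic numbers with the following property. If $p\notin\mathcal E$, then for every member of the family and all positive weights, $g$ takes finitely many values on the stationary points and local minimizers of \eqref{Problem}.
\end{theorem}
\begin{proof}
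Let $\mathcal E$ be the set of exponents for which the conclusion fails. Stationary points and local minimizers are critical points of $F|_M$ for the partition used in Theorem \ref{Main}. By Lemma \ref{SmoothPower}, $\mathcal E$ contains only algebraic numbers.

A definable set is infinite exactly when one of its coordinate projections contains an interval, and this is a first-order condition. Since $s^p=e^{p\log s}$ for $s>0$, the set $\mathcal E$ is definable. It contains no interval, so it is finite.
\end{proof}

Lemma \ref{SmoothPower} has a consequence outside optimization. Place masses $m_i>0$ at distinct points $q_1,\dots,q_N\in\bR^d$, and put $r_{ij}=\|q_i-q_j\|$. For $\alpha>0$, let
\[
U=\sum_{i<j}m_im_jr_{ij}^{-\alpha},\qquad \mathcal I=\sum_{i<j}m_im_jr_{ij}^2 .
\]
The configuration is \emph{central} if $\nabla U+\theta\nabla\mathcal I=0$ for some $\theta$.

\begin{corollary}\label{Bodies}
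Fix $N\ge2$ and $d$. For every $\alpha>0$ outside a finite set of algebraic numbers, and for all positive masses, there are finitely many central configurations up to isometry and dilation.
\end{corollary}
\begin{proof}
Euler's identity gives $2\theta\mathcal I=\alpha U$, so $\theta>0$. A dilation by $s$ multiplies $\theta$ by $s^{-\alpha-2}$, so we may assume $\theta=1$. Apply Lemma \ref{SmoothPower} on the open set of collision-free configurations, with $\ell=\mathcal I$, $g=(r_{ij})$, weights $m_im_j$ and $p=-\alpha$. For transcendental $\alpha$, it gives finitely many distance vectors, each of which determines the configuration up to isometry. The set of $\alpha$ for which some masses admit infinitely many distance vectors is definable. It is therefore finite, as in Theorem \ref{Bridge}.
\end{proof}

\begin{remark}
Smale's sixth problem \cite{Smale} is the planar case with $\alpha=1$, and Corollary \ref{Bodies} does not decide it. For that exponent, planar finiteness was proved for four bodies in \cite{HM} and for five bodies with generic masses in \cite{AK}. Positivity of the weights is essential in this section. The function $f_\sigma(x_1)-f_\sigma(x_2)$ vanishes on the line $x_1=x_2$, and one negative mass can produce a continuum of central configurations \cite{Roberts}.
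\end{remark}

\section{An application in compressed sensing}\label{SecCS}

Let $A\in\bR^{m\times n}$, $b\in\bR^m$ and $\sigma>0$ be arbitrary. For $\lambda>0$, put
\[
F_\lambda(x)=\tfrac12\|Ax-b\|^2+\lambda P_\sigma(x).
\]
Write $A_i$ for the columns of $A$. A point $x$ with support $S$ is stationary exactly when
\begin{align}
A_i^\top(b-Ax)&=\tfrac\lambda\sigma\sign(x_i)e^{-|x_i|/\sigma},&& i\in S,\label{OnSupport}\\
|A_i^\top(b-Ax)|&\le\tfrac\lambda\sigma,&& i\notin S.\label{OffSupport}
\end{align}
It is \emph{nondegenerate} if the inequalities \eqref{OffSupport} are strict and, when $S\neq\emptyset$, the Hessian on the support,
\[
A_S^\top A_S-\tfrac\lambda{\sigma^2}\diag\big(e^{-|x_i|/\sigma}:i\in S\big),
\]
is invertible.

\subsection{Nondegeneracy of the stationary points}

Fix a nonzero sign pattern with support $S$, and let $k=|S|$. Put $\xi=|x_S|/\sigma$ and $B=\sigma A_S\diag(\sign x_S)$, so that $Ax=B\xi$. Denote
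\[
Q=B^\top B,\qquad y(\xi)=B^\top(b-B\xi),\qquad D_y=\diag(y).
\]
With $\lambda=e^t$ and $\one=(1,\dots,1)^\top$, equation \eqref{OnSupport} becomes
\begin{equation}\label{Lambert}
y(\xi)=e^{t\one-\xi}.
\end{equation}
This is the multivariate form of the Lambert equation in \cite{LZL}. At a solution, the Hessian in the variables $\xi$ is $Q-D_{y(\xi)}$. The next lemma describes the polynomial identities that can hold along a branch of solutions.

\begin{lemma}\label{Branch}
Let $B$ and $b$ be arbitrary, and let $\xi(t)$ be an arc that solves \eqref{Lambert}. Fix $t_0$, and put $\xi^0=\xi(t_0)$ and $y^0=y(\xi^0)$. There is a subspace $T\subseteq\bR^k$ containing $\one$ such that:
\begin{itemize}
\item[(i)] every polynomial in $(\xi,\lambda)$ that vanishes along $(\xi(t),e^t)$ vanishes on $(\xi^0+T)\times\bR$;
\item[(ii)] $y^0\in QT$, and hence $y(\xi^0+T)=QT$;
\item[(iii)] $QT\subseteq D_{y(\xi)}T$ for all $\xi\in\xi^0+T$ near $\xi^0$.
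\end{itemize}
\end{lemma}
\begin{proof}
Let $T$ be the rational hull of $u(t):=t\one-\xi(t)$, and let $r=\dim T$. Number the coordinates so that $u_1,\dots,u_r$ are affine coordinates on $u(t_0)+T$. By \eqref{Lambert}, all entries of $u$ and $e^u$ are affine functions of $u_1,\dots,u_r,t$. These $r+1$ functions are algebraically independent: this is trivial for $r=0$, and follows from Lemma \ref{AxLemma} otherwise. In particular, the rational hull of $(u,t)$ has dimension $r+1$. Lemma \ref{AxLemma}, applied now to $(u,t)$, shows that
\[
u_1,\ \dots,\ u_r,\ t,\ e^t
\]
are algebraically independent. Since $\xi=t\one-u$, statement (i) holds with $T_1:=T+\bR\one$ in place of $T$.

For each integer vector $q\perp T$, the function $\prod_iy_i(\xi)^{q_i}$ is constant along the arc. After clearing denominators, this is a polynomial identity, so it extends to $\xi^0+T_1$. Thus $\log y(\xi)\in\log y^0+T$ for all $\xi\in\xi^0+T_1$ near $\xi^0$. Differentiation gives
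\begin{equation}\label{Invariant}
D_{y(\xi)}^{-1}QT_1\subseteq T.
\end{equation}

The operator $G=D_{y^0}^{-1}Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_{y^0}$. It preserves $T_1$ by \eqref{Invariant}, so it also preserves the orthogonal complement of $T_1$. Hence $T_1\cap{\rm range}\,G=GT_1$. Since $y^0\in{\rm range}\,B^\top={\rm range}\,Q$, the vector $\one=D_{y^0}^{-1}y^0$ lies in this intersection. Therefore $\one\in GT_1\subseteq T$. This gives $T_1=T$ and $y^0\in QT$, and all three statements follow.
\end{proof}

\begin{theorem}\label{Morse}
For every $A$, $b$ and $\sigma$, there is a finite set $\Lambda$ such that all stationary points of $F_\lambda$ are nondegenerate whenever $\lambda\notin\Lambda$. The size of $\Lambda$ is bounded in terms of $m$ and $n$ only.
\end{theorem}
\begin{proof}
Let $\Lambda$ be the set of $\lambda$ that admit a degenerate stationary point, and suppose it is infinite. The origin can be degenerate only if $\lambda=\sigma|A_i^\top b|$ for some $i$. So there is a nonzero sign pattern for which \eqref{Lambert}, together with one fixed equation among
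\begin{gather}
\pm\sigma A_i^\top(b-B\xi)-\lambda=0\quad(i\notin S),\label{Deg1}\\
\det(Q-D_{y(\xi)})=0,\label{Deg2}
\end{gather}
is solvable for infinitely many $\lambda=e^t$. Lemma \ref{Omin} (ii) gives an arc $\xi(t)$ of solutions. By Lemma \ref{Branch} (i), the chosen equation holds on all of $(\xi^0+T)\times\bR$.

This is impossible for \eqref{Deg1}, since $\lambda$ is a free variable there. For \eqref{Deg2}, Lemma \ref{Branch} (ii) gives $\det(Q-sD_{y^0})=0$ for every real $s$. This is impossible too, since $D_{y^0}$ is invertible. Thus $\Lambda$ is finite, and Lemma \ref{Omin} (i) bounds its size.
\end{proof}

\subsection{Convergence of ISTA}

Let $\nu$ be the largest eigenvalue of $A^\top A$. The algorithm of \cite{LZL} is
\begin{equation}\label{Iteration}
x^{l+1}\in\prox_{\mu\lambda P_\sigma}\big(x^l+\mu A^\top(b-Ax^l)\big),
\end{equation}
with $0<\mu<\mu_{\max}:=2/(\nu+\lambda/\sigma^2)$. Here $\prox_{\mu\lambda P_\sigma}(z)$ is the set of minimizers of $\mu\lambda P_\sigma+\frac12\|\cdot-z\|^2$, and any element may be selected. The optimality condition reads
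\begin{equation}\label{Subgradient}
v^{l+1}:=\frac{x^l-x^{l+1}}\mu+A^\top(b-Ax^l)\in\lambda\partial P_\sigma(x^{l+1}).
\end{equation}

The function $F_\lambda$ is not coercive when $m<n$, so boundedness of the iterates requires proof. The next lemma is a relative of the perceptron boundedness theorem \cite{BlockLevin}.

\begin{lemma}\label{Bounded}
If $\{x^l\}$ satisfies \eqref{Iteration} and $\{Ax^l\}$ is bounded, then $\{x^l\}$ is bounded.
\end{lemma}
\begin{proof}
Choose $R$ with ${\rm dist}(x^l,\ker A)\le R$ for all $l$. For $I\subseteq\{1,\dots,n\}$, let $\Pi_I$ be the orthogonal projection onto $\{z\in\ker A:z_I=0\}$. Let $\kappa>0$ be a lower bound for all nonzero numbers $\|\Pi_Ie_i\|$, where the $e_i$ are the coordinate vectors. Put $c_0=0$, $c_{j+1}=c_j+(R^2+c_j+1)/\kappa^2$, and
\[
\Psi(x)=\max_I\big\{\|\Pi_Ix\|^2+c_{|I|}\big\}.
\]
Since $\|x^l\|^2\le R^2+\Psi(x^l)$, it suffices to show that $\Psi(x^{l+1})\le\Psi(x^l)$.

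Let $I$ attain the maximum at $x=x^{l+1}$, and put $z=\Pi_Ix$. Comparison with the empty set gives
\[
\|x-z\|^2\le R^2+\|\Pi_\emptyset x\|^2-\|z\|^2\le R^2+c_{|I|}.
\]
For $i\notin I$, comparison with $I\cup\{i\}$ gives
\[
\|z\|^2-\|\Pi_{I\cup\{i\}}x\|^2\ge c_{|I|+1}-c_{|I|}>0.
\]
Hence $\Pi_Ie_i\ne0$, and the left side equals $z_i^2/\|\Pi_Ie_i\|^2$. It follows that $z_i^2>R^2+c_{|I|}\ge(x_i-z_i)^2$. So $z_i$, $x_i$ and $v_i^{l+1}$ have the same sign for $i\notin I$. Since $z_I=0$, we get $\langle z,v^{l+1}\rangle\ge0$.

Finally, $\Pi_IA^\top=0$, so \eqref{Subgradient} gives $\Pi_Ix^l=z+\mu\Pi_Iv^{l+1}$. Thus $\|\Pi_Ix^l\|\ge\|z\|$, and $\Psi(x^l)\ge\Psi(x^{l+1})$.
\end{proof}

\begin{theorem}\label{ISTA}
Let $A$, $b$, $\lambda>0$, $\sigma>0$ and $x^0$ be arbitrary, and let $0<\mu<\mu_{\max}$. Then the sequence \eqref{Iteration} converges to a stationary point $x^*$ of $F_\lambda$. If $\lambda$ is outside the finite set $\Lambda$ of Theorem \ref{Morse}, then $\sign x^l=\sign x^*$ for all large $l$, and $\|x^l-x^*\|\le K\theta^l$ for some $K>0$ and $\theta\in(0,1)$.
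\end{theorem}
\begin{proof}
Put $d^l=x^{l+1}-x^l$ and $\rho=\lambda/\sigma^2$. The function $\lambda P_\sigma+\frac\rho2\|\cdot\|^2$ is convex, so
\[
\lambda P_\sigma(x^l)\ge\lambda P_\sigma(x^{l+1})-\langle v^{l+1},d^l\rangle-\tfrac\rho2\|d^l\|^2 .
\]
Inserting \eqref{Subgradient} and expanding the quadratic loss gives
\begin{equation}\label{Descent}
F_\lambda(x^l)-F_\lambda(x^{l+1})\ge\Big(\frac1\mu-\frac{\nu+\rho}2\Big)\|d^l\|^2 .
\end{equation}
The coefficient is positive. Hence $d^l\to0$ and $\{Ax^l\}$ is bounded, and $\{x^l\}$ is bounded by Lemma \ref{Bounded}. Passing to the limit in \eqref{Subgradient} shows that the cluster points are stationary. Corollary \ref{Converge} (i) gives convergence to some $x^*$, with support $S$.

Now let $\lambda\notin\Lambda$. For $i\notin S$, we have $|v_i^l|\to|A_i^\top(b-Ax^*)|<\lambda/\sigma$. If $x_i^l\ne0$ along a subsequence, then $|v_i^l|=\frac\lambda\sigma e^{-|x_i^l|/\sigma}\to\lambda/\sigma$ along it, a contradiction. So the signs are eventually those of $x^*$. If $S=\emptyset$, we are done.

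Otherwise, for large $l$, the gradient of $F_\lambda$ in the variables $x_S$ at $x^{l+1}$ is $(A^\top Ad^l-d^l/\mu)_S$. This gradient vanishes at $x^*$, where the Hessian is invertible. Hence $\|x^{l+1}-x^*\|\le K_1\|d^l\|$. Put $\Delta_l=F_\lambda(x^l)-F_\lambda(x^*)\ge0$. By Taylor's formula and \eqref{Descent},
\[
\Delta_{l+1}\le K_2\|x^{l+1}-x^*\|^2\le K_3(\Delta_l-\Delta_{l+1})
\]
for large $l$, where $K_1,K_2,K_3$ are positive constants. So $\Delta_l$ decays geometrically, and by the second inequality so does $\|x^l-x^*\|$.
\end{proof}

The exceptional set cannot be omitted.

\begin{example}
Take $m=n=1$, $A=\sigma=1$, $b=2$ and $\lambda=e$. Then $F_\lambda'(x)=x-2+e^{1-x}$ for $x>0$. It has a double root at $x=1$, where the two Lambert branches meet. With $\mu=\frac13$ and $x^0>1$, the errors $h_l=x^l-1$ are positive and satisfy $h_l-h_{l+1}=\frac12(e^{-h_{l+1}}-1+h_{l+1})$. Hence $h_l\sim4/l$, and the convergence is not linear.
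\end{example}

\subsection{Uniqueness of the minimizer}

Exchanging two equal columns of $A$ can produce a second minimizer for a whole interval of $\lambda$. So uniqueness can only be expected up to a \emph{signed permutation}, that is, up to the signs and order of the entries. We prove this for algebraic data, which include all floating-point data. We use the Hermite--Lindemann theorem \cite{Baker}: if $s$ and $e^s$ are both algebraic, then $s=0$.

\begin{theorem}\label{Unique}
The function $F_\lambda$ always attains its minimum. Suppose that $\sigma$ and the entries of $A$ and $b$ are algebraic numbers. Then, for all but finitely many $\lambda$, any two local minimizers of $F_\lambda$ with the same value are signed permutations of each other. In particular, this applies to the global minimizers.
\end{theorem}
\begin{proof}
By Theorem \ref{ISTA} and \eqref{Descent}, for every point there is a stationary point with no larger value. There are finitely many stationary points, so the best of them is a global minimizer.

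Suppose the second claim fails for infinitely many $\lambda$. Lemma \ref{Omin} (ii) gives arcs $x(t)$ and $\tilde x(t)$ of local minimizers of $F_{e^t}$, with constant sign patterns and equal values, that are never signed permutations of each other. Stack their nonzero magnitudes, divided by $\sigma$, into one vector $\xi(t)\in\bR^k$. It solves \eqref{Lambert} for a block diagonal matrix $B$, with $b$ replaced by $\hat b=(b,b)$. The second-order necessary condition gives $Q\succeq D_{y^0}\succ0$. Let $T$ be as in Lemma \ref{Branch}.

{\bf Step 1: the structure of $T$.} Since $Q$ is invertible, Lemma \ref{Branch} (ii) and (iii) give $QT=D_yT$ for all $y\in QT$ near $y^0$. For $a\in T$ and small $s\neq0$, we may take $y=y^0+sD_{y^0}a$. Then $D_yT=D_{y^0}T$ yields $D_aT\subseteq T$. Thus $T$ contains $\one$ and is closed under entrywise products. It is therefore spanned by the indicator vectors $\one_I$ of the classes $I$ of a partition of $\{1,\dots,k\}$.

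{\bf Step 2: $\xi^0$ is constant on each class.} Let $i,j\in I$. Write $Q\one_I=D_{y^0}a$ with $a\in T$. The vector $a$ is constant on $I$, and it is nonzero there because $\one_I^\top Q\one_I>0$. Hence
\[
e^{\xi_j^0-\xi_i^0}=y_i^0/y_j^0=(Q\one_I)_i/(Q\one_I)_j
\]
is algebraic. The vector $\eta=Q^{-1}B^\top\hat b$ has algebraic entries, and $\eta-\xi^0=Q^{-1}y^0\in T$. So $\xi_j^0-\xi_i^0=\eta_j-\eta_i$ is algebraic as well. The Hermite--Lindemann theorem gives $\xi_i^0=\xi_j^0$, and then $y_i^0=y_j^0$.

{\bf Step 3: each class is shared equally.} By stationarity, the derivative of $F_{e^t}(x(t))$ is $e^tP_\sigma(x(t))$, and likewise for $\tilde x$. Thus $P_\sigma(x(t))=P_\sigma(\tilde x(t))$. Let $\varepsilon_i=1$ for the coordinates of $\xi$ that come from $x$, and $\varepsilon_i=-1$ for the others. By \eqref{Lambert}, the polynomial
\[
\lambda\langle\varepsilon,\one\rangle-\langle\varepsilon,y(\xi)\rangle
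\]
vanishes along $(\xi(t),e^t)$. Lemma \ref{Branch} (i) and (ii), used with $\lambda=0$, give $\varepsilon\perp QT=D_{y^0}T$. Since $y^0$ is a positive constant on each class $I$, we obtain $\sum_{i\in I}\varepsilon_i=0$.

By Steps 2 and 3, $x(t_0)$ and $\tilde x(t_0)$ have the same nonzero magnitudes with the same multiplicities. This contradicts their choice.
\end{proof}

\section{Conclusion}\label{SecEnd}

The PiE penalty leaves finitely many stationary points in every problem with a locally Lipschitz semialgebraic loss and closed semialgebraic constraints. This separates it from the other eight penalties tested in \cite{LZL}. For least squares, avoiding finitely many values of $\lambda$ replaces the usual genericity assumptions on the data, and it gives linear convergence of ISTA for all step sizes below $\mu_{\max}$.

We have not made the bounds or the convergence rate explicit, and we do not claim that the limit of ISTA is a global minimizer. Natural next questions are whether the number of stationary points in least squares is at most exponential in $n$, and whether Lemma \ref{SmoothPower} holds for every irrational exponent.

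\end{document}
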